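# Exact Minimax Mistake Bounds for Confidence-Weighted Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence-weighted (CW) learning [10] represents a linear classifier by a Gaussian over weight vectors that must classify examples correctly with probability $\eta=\Phi(\phi)$. The mistake bound of Crammer *et al.* [5] for this framework depends on the learner's own final covariance. We remove that dependence and find the best possible constant. Suppose that $\eta\le\Phi(1)\approx0.84$ and that some Gaussian within KL divergence $K$ of the prior meets the confidence constraints. We show that the minimax number of mistakes is exactly $\lfloor 2K/\log(1+\phi^2)\rfloor$, and that a deterministic, polynomial-time kernel algorithm attains it. Randomization halves the bound, and for $\eta\le0.75$ it is already optimal to predict with the mean. At higher confidence our bound is asymptotically within a factor of two of optimal.

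## 1 Introduction

The perceptron makes at most $R^2/\gamma^2$ mistakes on examples of norm at most $R$ that are separable with margin $\gamma$ [19]. This guarantee depends only on the data and a comparison classifier. It is also exact: in high dimension no deterministic learner can guarantee even one mistake fewer than its integer part.

Confidence-weighted (CW) learning [10] replaces the weight vector by a Gaussian, the margin by a probability of correct classification, and the squared norm by a KL divergence. Crammer *et al.* [5] gave a mistake bound for their algorithm CW-Stdev, but both its hypothesis and its value involve quantities computed during the run. This leaves open how many mistakes are necessary when all we know is that a confident Gaussian exists close to the prior.

Our main contribution is the exact answer for confidence levels up to $\Phi(1)\approx0.84$. It is twice the KL divergence divided by $\log(1+\phi^2)$, rounded down. Compared with the bound of [5], the final inverse covariance becomes the identity, and the leading factor drops from $(1+\phi^2)/\phi^2$ to $1/\log(1+\phi^2)$. In this range the result also improves on the bound given by weighted majority [18] over all weight vectors, and no learner can improve it further.

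Our learners are not CW-Stdev. They use its constraint and its divergence, but they store past examples and solve a convex program in place of a closed-form update. Above confidence $\Phi(1)$ we give upper and lower bounds on the minimax value and do not determine it exactly.

We first recall the CW model and its known bound, and then define one update with three prediction rules. The analysis shows that every mistake raises the optimal value of the convex program by a fixed amount. We then construct sequences showing that this amount is optimal, and end with related work.

## 2 Confidence-Weighted Linear Classification

On round $i$ the learner sees a nonzero instance $x_i\in\mathbb R^d$, predicts $\hat y_i\in\{-1,+1\}$, and is told the label $y_i$. We write $z_i=y_ix_i$ for the signed example and $M$ for the number of mistakes. Logarithms are natural unless a base is shown.

A *Gaussian* is a pair $(\mu,\Sigma)$ with $\Sigma$ positive definite. Fix $\eta\in(1/2,1)$ and let $\phi=\Phi^{-1}(\eta)$, where $\Phi$ is the standard normal distribution function. A weight vector $w\sim\mathcal N(\mu,\Sigma)$ has $w\cdot z\ge0$ with probability at least $\eta$ exactly when
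$$\mu\cdot z\ \ge\ \phi\sqrt{z^\top\Sigma z}\ . \tag{1}$$
In that case we call the Gaussian *$\phi$-confident* on $z$. We measure its complexity by
$$F(\mu,\Sigma)=2\,\mathrm D_{\mathrm{KL}}\big(\mathcal N(\mu,\Sigma)\,\|\,\mathcal N(0,I)\big)=-\log\det\Sigma+\operatorname{Tr}\Sigma+\|\mu\|^2-d\ \ge 0\ . \tag{2}$$

CW-Stdev starts from $(\mu_1,\Sigma_1)=(0,I)$ and moves on each round to the KL-nearest Gaussian that satisfies (1) for $z_i$. Theorem 4 of [5] assumes a comparator $(\mu^*,\Sigma^*)$ such that, on every round with an update,
$$\mu^*\cdot z_i\ge\mu_{i+1}\cdot z_i\qquad\text{and}\qquad z_i^\top\Sigma^*z_i\le z_i^\top\Sigma_{i+1}z_i\ . \tag{3}$$
It concludes that after $n$ rounds
$$M\le\frac{1+\phi^2}{\phi^2}\Big(-\log\det\Sigma^*+\operatorname{Tr}\Sigma^*+\mu^{*\top}\Sigma_{n+1}^{-1}\mu^*-d\Big)\ . \tag{4}$$
The term containing $\Sigma_{n+1}^{-1}$ grows with the number of mistakes that it is meant to bound.

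**Lemma 1** *Under* (3), *the right-hand side of* (4) *is at least $(1+\phi^{-2})F(\mu^*,\Sigma^*)+\phi^2M$.*

For $\phi\ge1$, therefore, (4) holds however large $M$ is. The proofs of this and all later statements are in the appendix.

## 3 Update Rule

We keep a set $S$ of signed examples and measure divergence from the prior instead of from the previous Gaussian:
$$V(S)=\min\big\{F(\mu,\Sigma):(\mu,\Sigma)\text{ is }\phi\text{-confident on every }z\in S\big\}\ . \tag{5}$$
We set $V(S)=\infty$ if the constraints are infeasible. This is the hard-constraint form of the Gaussian margin machine, a batch method of Crammer, Mohri and Pereira [8].

Under the substitution $\Sigma=\Upsilon^2$ of [5], with $\Upsilon\succ0$, the constraints $\mu\cdot z\ge\phi\|\Upsilon z\|$ are convex. The objective is strictly convex and has compact sublevel sets. A feasible program thus has a unique minimizer $(\mu_S,\Sigma_S)$. Note that $V(\emptyset)=0$ and that adding examples cannot decrease $V$.

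### 3.1 Three Prediction Rules

Given $x_i$, define the *price* of the label $y$ as
$$a_y=V(S\cup\{yx_i\})-V(S)\in[0,\infty]\ . \tag{6}$$
CW-Lookahead predicts the cheaper label. CW-Random predicts each label with probability proportional to the price of the other. CW-Mean predicts with the mean, as earlier CW algorithms do, and so solves (5) only after a mistake. The three learners are shown in Fig. 1.

> **Input** $\eta\in(1/2,1)$. **Initialize** $S=\emptyset$, $\phi=\Phi^{-1}(\eta)$.
>
> **For** $i=1,\dots,n$
>
> - Receive $x_i$ and predict:
>   - (CW-Lookahead) $\hat y_i=\arg\min_y a_y$.
>   - (CW-Mean) $\hat y_i=\operatorname{sign}(\mu_S\cdot x_i)$.
>   - (CW-Random) $\hat y_i=y$ with probability $a_{-y}/(a_{+1}+a_{-1})$. If one price is infinite, predict the other label.
> - Receive $y_i$.
> - Add $y_ix_i$ to $S$ if $\hat y_i\ne y_i$. CW-Random adds it on every round.
>
> **Output** $\mathcal N(\mu_S,\Sigma_S)$.

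Figure 1: The three learners. Ties are broken in any fixed way, and predictions are arbitrary if $V(S)=\infty$.

### 3.2 Solving the Convex Program

The program (5) may be infeasible or badly conditioned, but CW-Lookahead will need its value only up to a cap. We count operations on real numbers, including square roots, logarithms and exponentials.

**Theorem 2** *The value $V(S)$ depends only on the inner products among the elements of $S$. Given these, a cap $B>0$ and $\delta\in(0,1)$, the number $\min\{V(S),B\}$ can be computed deterministically to within $\delta$ with a number of operations polynomial in $|S|$, $B$, $\log(1/\delta)$ and $\log(2+1/\phi)$.*

In particular, CW-Lookahead can be used with Mercer kernels.

## 4 Analysis

The analysis has three steps. We bound the price of a mistake from below, sum the prices to get a mistake bound, and then choose comparators to obtain margin bounds. Two constants appear throughout:
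$$c=\log\big(1+\min\{\phi^2,1\}\big)\ ,\qquad c'=\log\big(1+\min\{\phi^2,4/e-1\}\big)\ . \tag{7}$$

### 4.1 The Price of a Mistake

When $S$ is empty, each label costs exactly $\log(1+\phi^2)$. The next lemma shows that for $\phi\le1$ no set of earlier examples can make the two labels cheaper on average.

**Lemma 3** *For every finite set $S$ of nonzero vectors and every $x\neq0$,*
$$\tfrac12V(S\cup\{x\})+\tfrac12V(S\cup\{-x\})\ \ge\ V(S)+c\ . \tag{8}$$

The proof merges the optimal Gaussians for the two labels into one Gaussian for $S$. It averages the means, takes the geometric mean of the covariances, and adds variance along the difference of the means. The added variance preserves every old constraint and raises the log-determinant by at least $c$.

A label that contradicts the current mean is expensive even without averaging.

**Lemma 4** *If $V(S)<\infty$, $x\ne0$ and $\mu_S\cdot x\le0$, then*
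$$V(S\cup\{x\})\ \ge\ V(S)+c'\ . \tag{9}$$

### 4.2 Analysis in the Mistake Bound Model

We can now state our main result.

**Theorem 5** *Run one of the learners of Fig. 1, with any $\phi>0$, on a sequence $(x_1,y_1),\dots,(x_n,y_n)$. Let $(\mu^*,\Sigma^*)$ be any Gaussian that is $\phi$-confident on every example the learner stores, and let $F^*=F(\mu^*,\Sigma^*)$.*

1. *CW-Lookahead satisfies*
$$M\ \le\ \frac{F^*}{c}=\frac{-\log\det\Sigma^*+\operatorname{Tr}\Sigma^*+\|\mu^*\|^2-d}{\log\big(1+\min\{\phi^2,1\}\big)}\ . \tag{10}$$
2. *CW-Mean satisfies $M\le F^*/c'$.*
3. *CW-Random satisfies $\mathrm E[M]\le F^*/(2c)$.*
4. *For every $\epsilon\in(0,1)$, CW-Lookahead can be run with approximate values of $V$ so that $M\le(F^*+\epsilon)/c$. After $k$ mistakes, a round then costs $k+1$ inner products and a number of other operations polynomial in $k$, $\log(1/\epsilon)$ and $\log(2+1/\phi)$.*

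This improves (4) in three ways. First, the conditions (3) imply that the comparator is confident on the update rounds, and we assume only this consequence, on our own update rounds. Any Gaussian that is confident on the whole sequence qualifies. Second, $I$ replaces $\Sigma_{n+1}^{-1}\succeq I$, so the bound does not depend on the run. Third, the leading factor is smaller for all $\phi\le3/2$. This includes the whole range $\phi<1$ in which Lemma 1 leaves (4) any force.

A single learner can also serve all confidence levels. The Gaussian $(\mu^*,\Sigma^*)$ is $\phi$-confident exactly when $(\mu^*/\phi,\Sigma^*)$ is $1$-confident. CW-Lookahead run with parameter $1$ therefore satisfies
$$M\le\frac1{\log2}\Big(-\log\det\Sigma^*+\operatorname{Tr}\Sigma^*+\frac{\|\mu^*\|^2}{\phi^2}-d\Big) \tag{11}$$
for every $\phi>0$ and every $\phi$-confident comparator. For $\phi>1$ this is stronger than (10).

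Parts 1 and 2 extend to multi-class problems with no dependence on the number of classes. Give the labels distinct feature vectors $f(x,y)$, and let $Z_y=\{f(x_i,y)-f(x_i,y'):y'\ne y\}$ play the role of $\{yx_i\}$. On a mistake, the vector $z=f(x_i,y_i)-f(x_i,\hat y_i)$ lies in $Z_{y_i}$ and $-z$ lies in $Z_{\hat y_i}$. By Lemma 3, the true label costs at least $c$ if we predicted the cheapest label. By Lemma 4, it costs at least $c'$ if we predicted $\arg\max_y\mu_S\cdot f(x_i,y)$.

### 4.3 Margin Bounds

Optimizing the comparator's covariance gives a bound in terms of an ordinary separator.

**Corollary 6** *Run CW-Lookahead with $\phi\le1$. Let $w$ be a unit vector with $\gamma_i=y_i(w\cdot x_i)\ge\gamma>0$, and suppose $\|x_i\|\le R$ for all $i$. If $M\geq 1$, then*
$$M\ \le\ \max_p\frac{\log\det\big(I+\phi^2\sum_ip_i\,x_ix_i^\top/\gamma_i^2\big)}{\log(1+\phi^2)}\ \le\ \frac{d\log\big(1+\phi^2R^2/(d\gamma^2)\big)}{\log(1+\phi^2)}\ , \tag{12}$$
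*where $p$ ranges over distributions on the mistake rounds. The same holds for CW-Mean when $\phi^2\le4/e-1$.*

As $\phi\to0$ the last expression tends to the perceptron bound $R^2/\gamma^2$. At $\phi=1$ it equals $d\log_2\big(1+R^2/(d\gamma^2)\big)$. This matches the optimal value $R^2/\gamma^2$ when $d=R^2/\gamma^2$, and is strictly below the perceptron bound in every smaller dimension.

Giving each example a private coordinate, as in [12], removes the separability assumption.

**Corollary 7** *Fix $r>0$ and run CW-Lookahead with the inner products $x_i\cdot x_j+r\,\mathbf 1[i=j]$. For every sequence and every Gaussian $(\mu^*,\Sigma^*)$,*
$$cM\le F(\mu^*,\Sigma^*)+\frac1r\sum_{i:\,\hat y_i\ne y_i}\ell_i^2\ ,\qquad \ell_i=\max\Big\{0,\ \phi\sqrt{x_i^\top\Sigma^*x_i+r}-y_i(\mu^*\cdot x_i)\Big\}\ . \tag{13}$$

## 5 Worst-Case Evaluation

We now compare our learners with all other learners, whatever their running time. Call a sequence *$(\phi,B)$-realizable* if some Gaussian with $F\le B$ is $\phi$-confident on all of it. Let $M^*(\phi,B)$ be the smallest number such that, in every dimension, some deterministic learner makes at most that many mistakes on every $(\phi,B)$-realizable sequence. Define $M^*_{\rm rand}(\phi,B)$ as the corresponding infimum for the expected mistakes of randomized learners.

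**Theorem 8** *Let $B\ge0$.*

1. *For $0<\phi\le1$,*
$$M^*(\phi,B)=\left\lfloor\frac B{\log(1+\phi^2)}\right\rfloor\ ,\qquad \frac{M^*(\phi,B)}2\le M^*_{\rm rand}(\phi,B)\le\frac B{2\log(1+\phi^2)}\ . \tag{14}$$
*CW-Lookahead attains $M^*(\phi,B)$ for all $B$ simultaneously. So does CW-Mean if $\phi^2\le4/e-1$.*
2. *For $\phi>1$, we have $\big(B-2\log(1+\phi^2)\big)/\log4\le M^*(\phi,B)\le B/\log2$.*
3. *For $\phi>\sqrt2$ the formula in* (14) *fails: $\liminf_{B\to\infty}M^*(\phi,B)/B>1/\log(1+\phi^2)$.*

The thresholds $\phi^2=4/e-1$, $1$ and $2$ correspond to $\eta\approx0.754$, $0.841$ and $0.921$. The two bounds on $M^*_{\rm rand}$ differ by less than $1/2$, and coincide when $B$ is a multiple of $\log(1+\phi^2)$. For a given $B$ and $\phi\le1$, the polynomial-time version of CW-Lookahead also attains $M^*(\phi,B)$ once $\epsilon$ is small enough.

The lower bound in part 1 uses diagonal comparators, so restricting $\Sigma^*$ to be diagonal does not change the minimax value. Rescaling the mean in the case $\phi=1$ shows that (11) is attained with equality for every $\phi>0$ and every number of mistakes.

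## 6 Related Work

CW learning was introduced by Dredze *et al.* [10], and we take the convex constraint and the form of the bound from Crammer *et al.* [5]. To our knowledge, later analyses of that update and its soft variant [6, 22] retain the dependence on the final covariance. The second-order perceptron [4] and AROW [7] have spectral mistake bounds that can be polynomial in $R/\gamma$ for fixed $d$, where (12) is logarithmic. Gaussian margin machines [8] solve (5) once and come with a PAC-Bayesian generalization bound. Solving it again after each mistake parallels the ideal online maximum margin algorithm of Li and Long [16].

The best earlier bound we know that depends only on $F^*$ and $\eta$ follows from the standard analysis of weighted majority [18]. Start from $\mathcal N(0,I)$. After each mistake of the vote, multiply the density by $\eta$ at correct weight vectors and by $1-\eta$ at the others. The total mass is then at most $2^{-M}$. By Jensen's inequality it is at least $\exp(-F^*/2-MH(\eta))$, where $H$ is the binary entropy. Hence
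$$M\le\frac{F^*}{2\big(\log2-H(\eta)\big)}\ . \tag{15}$$
This exceeds (10) by a factor that tends to $\pi/2$ as $\phi\to0$ and is about $1.35$ at $\phi=1$. The vote also requires a high-dimensional integral. For $\phi$ above about $1.23$, (15) is smaller than (10), and by part 2 of Theorem 8 its coefficient becomes optimal as $\phi\to\infty$.

Bounds logarithmic in $R/\gamma$ are known for the Bayes point [13] and for exponential weights with a Gaussian prior [9]. For the related problem of convex feasibility, Obozov and Gasnikov [20] obtain the order $d\log(1+R^2/(d\gamma^2))$ with $O(d^2)$ work per iteration and large absolute constants. Their method is faster than ours, and we do not claim this order of growth as new. Corollary 6 supplies a constant that is attained.

Choosing a label by comparing the two resulting states is the idea of Littlestone's standard optimal algorithm [17], and Filmus *et al.* [11] developed its randomized counterpart. Those algorithms evaluate a combinatorial dimension. Lemma 3 shows that here the value of a convex program can take its place with no loss in the worst case.

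Without the prior, (5) resembles the search for a maximum-volume inscribed ellipsoid, and CW-Mean corresponds to the method of Tarasov, Khachiyan and Erlikh [21]. Khachiyan [14] showed that a cut through the center of this ellipsoid leaves at most about $0.844$ of its volume. The conjectured sharp constant $\sqrt e/2$ was recently established by Zhou and coauthors; see [23], which refines it in each dimension. Our $4/e$ is the inverse square of that constant. Lemma 4 is a counterpart of their inequality with a Gaussian prior, which is the source of the term $\log(1+\phi^2)$, and we prove it directly. Our proofs use two standard tools: the matrix geometric mean [2], and a weighted Hadamard inequality for decompositions of the identity such as John's (see [1] for these decompositions).

## 7 Conclusion

We gave a mistake bound for CW learning that depends only on the confidence level and the comparator's divergence from the prior. It is exactly minimax for $\phi\le1$, is attained in polynomial time, and extends to kernels and multi-class problems. The same formula is false for $\phi>\sqrt2$. It remains open where between $1$ and $\sqrt2$ it stops holding, and whether an update as cheap as that of CW-Stdev can attain it.

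## Appendix: Proofs

### Lemma 1

Let $m_i=\mu_i\cdot z_i$, $v_i=z_i^\top\Sigma_iz_i$ and $u_i=z_i^\top\Sigma_{i+1}z_i$. The CW-Stdev update [5, Eq. (9)] is
$$\mu_{i+1}=\mu_i+\alpha_i\Sigma_iz_i\ ,\qquad\Sigma_{i+1}^{-1}=\Sigma_i^{-1}+\zeta_iz_iz_i^\top\ ,\qquad\zeta_i=\alpha_i\phi/\sqrt{u_i}\ge0\ ,$$
and so $u_i=v_i/(1+\zeta_iv_i)$. On a mistake, $m_i\le0$ and the constraint is tight after the update, that is, $\mu_{i+1}\cdot z_i=m_i+\alpha_iv_i=\phi\sqrt{u_i}$. Hence $\zeta_iv_i\ge\phi^2$, and $\zeta_iu_i\ge\phi^2/(1+\phi^2)$. By (3), $(\mu^*\cdot z_i)^2\ge\phi^2u_i$ on these rounds. Therefore
$$\mu^{*\top}\Sigma_{n+1}^{-1}\mu^*=\|\mu^*\|^2+\sum_i\zeta_i(\mu^*\cdot z_i)^2\ge\|\mu^*\|^2+\frac{\phi^4}{1+\phi^2}M\ .$$
Substituting this in (4) proves the lemma. ∎

### Theorem 2

Assume $S\neq\emptyset$, and split $\mathbb R^d$ into the span of $S$ and its orthogonal complement. Fischer's inequality $\det\Sigma\le\det\Sigma_{11}\det\Sigma_{22}$ shows that $F(\mu,\Sigma)$ is at least the sum of the values of $F$ for the two marginals. The constraints involve only the first marginal. It is thus optimal to take the second one standard and independent of the first. We may therefore work in the span, whose dimension is $m\le|S|$, with coordinates obtained by factoring the Gram matrix. Since (1) is homogeneous in $z$, we may also assume $\|z\|=1$ for $z\in S$.

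Let $\rho_-=e^{-(B+1)/2}$ and $\rho_+=\sqrt{2B+2}$. If $F(\mu,\Sigma)\le B$, then $\|\mu\|^2\le B$, and each eigenvalue $\lambda$ of $\Sigma$ satisfies $\lambda-\log\lambda-1\le B$. Using $\lambda>0$ and $\log\lambda\le\lambda/2$ gives $\rho_-^2\le\lambda\le\rho_+^2$. So $(\mu,\Sigma^{1/2})$ lies in the convex set
$$C=\{(\mu,\Upsilon):\|\mu\|\le\rho_+\ ,\ \rho_-I\preceq\Upsilon\preceq\rho_+I\}\ .$$
On $C$ define the convex functions
$$\tau=\frac1{\phi\rho_-}\max_{z\in S}\max\{0,\ \phi\|\Upsilon z\|-\mu\cdot z\}\ ,\qquad J=F(\mu,\Upsilon^2)+(4m+2B)\,\tau\ .$$

We claim that $\min\{\min_CJ,B\}=\min\{V(S),B\}$. If $V(S)<B$, the minimizer of (5) lies in $C$ and has $\tau=0$, so $\min_CJ\le V(S)$. Conversely, take a point of $C$ with $J<B$, so that $\tau<1/2$. Since $\|\Upsilon z\|\ge\rho_-$,
$$\phi(1-\tau)\|\Upsilon z\|\le\phi\|\Upsilon z\|-\tau\phi\rho_-\le\mu\cdot z\qquad\text{for all }z\in S\ .$$
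Thus $(\mu,(1-\tau)^2\Upsilon^2)$ is feasible. Shrinking $\Upsilon$ raises $F$ by at most $-2m\log(1-\tau)\le4m\tau$, so $V(S)\le J$. This proves the claim.

We now use the ellipsoid method [3, Sec. 2.2]. Suppose a convex body in $\mathbb R^N$ lies between balls of radii $r_0$ and $R_0$, and a convex function on it has values in $[0,L]$. The method finds the minimum to within $\delta$ in $O\big(N^2\log(2+\frac{R_0}{r_0}(1+\frac L\delta))\big)$ iterations. Each takes $O(N^2)$ operations, one separation query, and at most one value and subgradient query.

Here $N=m+m(m+1)/2$, and we use the Frobenius norm on $\Upsilon$. The set $C$ contains the ball of radius $1/3$ about $(0,I)$ and lies in a ball of radius $\rho_+\sqrt{m+1}$. We may take $\log L=O(1+B+\log m+\log(2+1/\phi))$. All the queries are answered by symmetric Gaussian elimination and matrix-vector products. ∎

### Theorem 5

The proof has four steps. We first prove Lemma 3 by merging two Gaussians. We then establish a scalar inequality, and use it with the optimality conditions of (5) to prove Lemma 4. Last, we sum the prices over the run.

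#### Merging Two Gaussians

**Proof of Lemma 3:** We may assume that both terms on the left of (8) are finite. Let $(\mu_\pm,\Sigma_\pm)$ be the minimizers for $S\cup\{\pm x\}$, and write $\sigma_\pm(z)=\sqrt{z^\top\Sigma_\pm z}$.

By simultaneous diagonalization, $\Sigma_-=PP^\top$ and $\Sigma_+=PD^2P^\top$ with $P$ invertible and $D$ positive diagonal. Their geometric mean $G=PDP^\top$ satisfies
$$\det G=\sqrt{\det\Sigma_+\det\Sigma_-}\ ,\qquad G\preceq\tfrac12(\Sigma_++\Sigma_-)\ ,\qquad z^\top Gz\le\sigma_+(z)\,\sigma_-(z)\ . \tag{16}$$
The second property follows from $2D\preceq I+D^2$. The third is the Cauchy–Schwarz inequality for $DP^\top z$ and $P^\top z$. Define
$$\mu=\tfrac12(\mu_++\mu_-)\ ,\qquad\Delta=\tfrac12(\mu_+-\mu_-)\ ,\qquad\Sigma=G+\beta\Delta\Delta^\top\ ,\qquad\beta=\min\{1,\phi^{-2}\}\ .$$

We first check that $(\mu,\Sigma)$ is feasible for $S$. For $z\in S$ we have $\mu_\pm\cdot z\ge\phi\sigma_\pm(z)>0$, so $\mu\cdot z>0$. By (16) and $\phi^2\beta\le1$,
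$$(\mu\cdot z)^2=(\mu_+\cdot z)(\mu_-\cdot z)+(\Delta\cdot z)^2\ge\phi^2z^\top Gz+\phi^2\beta(\Delta\cdot z)^2=\phi^2z^\top\Sigma z\ .$$

Next, $\beta\le1$, the parallelogram law and (16) give
$$\|\mu\|^2+\operatorname{Tr}\Sigma\le\|\mu\|^2+\|\Delta\|^2+\operatorname{Tr}G\le\tfrac12\sum_\pm\big(\|\mu_\pm\|^2+\operatorname{Tr}\Sigma_\pm\big)\ . \tag{17}$$

Finally, the two Gaussians are confident of opposite labels for $x$, so
$$\Delta\cdot x\ge\tfrac\phi2\big(\sigma_+(x)+\sigma_-(x)\big)\ge\phi\sqrt{\sigma_+(x)\sigma_-(x)}\ge\phi\sqrt{x^\top Gx}\ .$$
By Cauchy–Schwarz, $\Delta^\top G^{-1}\Delta\ge(\Delta\cdot x)^2/(x^\top Gx)\ge\phi^2$. Since $\log(1+\beta\phi^2)=c$,
$$\log\det\Sigma=\log\det G+\log\big(1+\beta\Delta^\top G^{-1}\Delta\big)\ge\tfrac12\sum_\pm\log\det\Sigma_\pm+c\ . \tag{18}$$
Subtracting (18) from (17) yields $V(S)\le F(\mu,\Sigma)\le\frac12\sum_\pm F(\mu_\pm,\Sigma_\pm)-c$. ∎

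#### Auxiliary Lemma

**Lemma 9** *If $t>0$ and $0\le\kappa\le4/e-1$, then $t^2+\kappa\min\{t^2,(t-1)^2\}\le e^{2(t-1)}$.*

**Proof:** It suffices to take $\kappa=4/e-1$. For $t\le1/2$ the left side is $4t^2/e$. The function $te^{-t}$ increases on $[0,1/2]$, so $t^2\le e^{2t-1}/4$, which is the claim.

For $t\ge1/2$ put $h=t-1$, so that the left side is $1+2h+(4/e)h^2$. Taylor's formula gives
$$e^{2h}=1+2h+h^2g(h)\ ,\qquad g(h)=4\int_0^1(1-s)e^{2hs}\,ds\ .$$
The function $g$ is increasing and $g(-1/2)=4/e$. Since $h\ge-1/2$, the claim follows. ∎

#### Contradicting the Mean

**Proof of Lemma 4:** Write $(\mu_0,\Sigma_0)=(\mu_S,\Sigma_S)$ and $s_z=\sqrt{z^\top\Sigma_0z}$, and let $\kappa=\min\{\phi^2,4/e-1\}$.

*Optimality conditions.* The objective $F$ and the constraint functions $\phi\sqrt{z^\top\Sigma z}-\mu\cdot z$ are smooth in $(\mu,\Sigma)$. In the direction $(\mu_0,0)$, each constraint function has derivative $-\mu_0\cdot z<0$. The Mangasarian–Fromovitz qualification therefore holds, and the KKT conditions are necessary. Write the multiplier of $z$ as $2b_z/(\phi s_z)$ with $b_z\ge0$. The conditions are
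$$\mu_0=\sum_{z\in S}\frac{b_z}{\phi s_z}\,z\ ,\qquad\Sigma_0^{-1}=I+\sum_{z\in S}\frac{b_z}{s_z^2}\,zz^\top\ ,\qquad\mu_0\cdot z=\phi s_z\ \text{ whenever }b_z>0\ . \tag{19}$$
All sums below run over the $z$ with $b_z>0$.

*A determinant inequality.* The unit vectors $\hat z=\Sigma_0^{1/2}z/s_z$ satisfy $I=\Sigma_0+\sum_zb_z\hat z\hat z^\top$, by (19). For any $N\succ0$, let $W=\Sigma_0^{-1/2}N\Sigma_0^{-1/2}$. Then
$$\log\det W=\operatorname{Tr}\log W=\operatorname{Tr}(\Sigma_0\log W)+\sum_zb_z\,\hat z^\top(\log W)\hat z\ .$$
We have $\log W\preceq W-I$. Jensen's inequality in an eigenbasis of $W$ gives $\hat z^\top(\log W)\hat z\le\log(\hat z^\top W\hat z)$. Hence
$$\log\det N-\log\det\Sigma_0\le\operatorname{Tr}N-\operatorname{Tr}\Sigma_0+\sum_zb_z\log\frac{z^\top Nz}{s_z^2}\ . \tag{20}$$

*Choice of $N$.* Let $(\mu,\Sigma)$ be feasible for $S\cup\{x\}$; if there is no such Gaussian, (9) is trivial. Put $\Delta=\mu-\mu_0$ and $q=\Delta^\top\Sigma^{-1}\Delta$. Since $\mu_0\cdot x\le0$, we have $\Delta\cdot x\ge\phi\sqrt{x^\top\Sigma x}$, and Cauchy–Schwarz gives $q\ge\phi^2\ge\kappa$. The matrix $N=\Sigma+(\kappa/q)\Delta\Delta^\top$ therefore satisfies
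$$\det N=(1+\kappa)\det\Sigma\ ,\qquad\operatorname{Tr}N\le\operatorname{Tr}\Sigma+\|\Delta\|^2\ . \tag{21}$$

Fix $z$ with $b_z>0$ and let $t=\mu\cdot z/(\phi s_z)>0$. Feasibility gives $z^\top\Sigma z\le t^2s_z^2$, and (19) gives $\Delta\cdot z=\phi s_z(t-1)$. We bound $(\Delta\cdot z)^2/q$ in two ways. It is at most $s_z^2(t-1)^2$ because $q\ge\phi^2$. It is also at most $z^\top\Sigma z\le t^2s_z^2$, by Cauchy–Schwarz. Lemma 9 now yields
$$\log\frac{z^\top Nz}{s_z^2}\le\log\big(t^2+\kappa\min\{t^2,(t-1)^2\}\big)\le2(t-1)=\frac{2\,\Delta\cdot z}{\phi s_z}\ .$$
By the first equation of (19), the sum in (20) is thus at most $2\mu_0\cdot\Delta$.

Substituting this and (21) in (20), and using $\|\Delta\|^2+2\mu_0\cdot\Delta=\|\mu\|^2-\|\mu_0\|^2$, we obtain
$$\log(1+\kappa)+\log\det\Sigma-\log\det\Sigma_0\le\operatorname{Tr}\Sigma-\operatorname{Tr}\Sigma_0+\|\mu\|^2-\|\mu_0\|^2\ .$$
This is $F(\mu,\Sigma)\ge V(S)+c'$. ∎

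#### Finishing the Proof

The comparator is feasible for every set $S$ formed during the run. So $V(S)$ starts at $0$ and never exceeds $F^*$, and the prices of the stored labels sum to at most $F^*$.

When CW-Lookahead errs, the true label has the larger of the two prices, which is at least $c$ by Lemma 3. When CW-Mean errs, $\mu_S\cdot z_i\le0$, and the price is at least $c'$ by Lemma 4. This proves parts 1 and 2.

For CW-Random, the sets $S$ do not depend on the random predictions, and $a_{y_i}$ is finite. If $a_{-y_i}$ is infinite, there is no mistake. Otherwise the probability of a mistake is $a_{y_i}/(a_{+1}+a_{-1})\le a_{y_i}/(2c)$, by Lemma 3. Summing over the rounds proves part 3.

For part 4, suppose $k$ mistakes have been made, and let $\delta_k=\epsilon2^{-k-2}$. For both labels, use Theorem 2 to estimate $\min\{V(S\cup\{yx_i\}),(k+1)c\}$ to within $\delta_k$. Predict the label with the smaller estimate. This has the stated cost, since $c\le\log 2$ and the Gram matrix of $S$ can be stored.

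We show by induction that $V(S)\ge kc-2\sum_{j<k}\delta_j$. By Lemma 3 and the induction hypothesis, the larger of the two capped values is at least $(k+1)c-2\sum_{j<k}\delta_j$. On a mistake the true label has the larger estimate, so its value is at least this quantity minus $2\delta_k$. This completes the induction. Since $2\sum_j\delta_j\le\epsilon$, we conclude that $Mc-\epsilon\le F^*$. ∎

### Corollaries 6 and 7

For Corollary 6 we use the optimality argument of Kiefer and Wolfowitz [15]. Let $\bar x_i=x_i/\gamma_i$, let $p$ attain the maximum in (12), and set $\Sigma^*=(I+\phi^2\sum_jp_j\bar x_j\bar x_j^\top)^{-1}$. The partial derivative of the log-determinant in $p_i$ is $\phi^2\bar x_i^\top\Sigma^*\bar x_i$. Moving $p$ toward a vertex cannot increase the objective, so for every mistake round $i$,
$$\phi^2\bar x_i^\top\Sigma^*\bar x_i\le\phi^2\sum_jp_j\bar x_j^\top\Sigma^*\bar x_j=d-\operatorname{Tr}\Sigma^*\ .$$
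With $\mu^*=\sqrt{d-\operatorname{Tr}\Sigma^*}\;w$, this says that $(\mu^*,\Sigma^*)$ is $\phi$-confident on $z_i$. Moreover $F(\mu^*,\Sigma^*)=-\log\det\Sigma^*$, so Theorem 5 gives the first inequality of (12). The second is the arithmetic-geometric mean inequality for the eigenvalues of $(\Sigma^*)^{-1}$, whose sum is at most $d+\phi^2R^2/\gamma^2$. ∎

For Corollary 7, the given inner products are those of the vectors $(x_i,\sqrt r\,e_i)\in\mathbb R^{d+n}$. Extend $(\mu^*,\Sigma^*)$ by $n$ independent coordinates of unit variance. Give the $i$th one mean $y_i\ell_i/\sqrt r$ if round $i$ is a mistake, and mean $0$ otherwise. On a mistake round, the margin then has mean $y_i(\mu^*\cdot x_i)+\ell_i$ and variance $x_i^\top\Sigma^*x_i+r$, so (1) holds. The complexity of the extended Gaussian is the right-hand side of (13), and Theorem 5 applies. ∎

### Theorem 8

All the upper bounds follow from Theorem 5, together with the fact that $M$ is an integer. Against a deterministic learner we choose every label opposite to the prediction, so it remains to choose the instances and exhibit a comparator. Let $\sigma^2=1/(1+\phi^2)$.

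**Part 1.** Let $k=\lfloor B/\log(1+\phi^2)\rfloor$, which we may assume is positive. Present $e_1,\dots,e_k$ in $\mathbb R^k$. For any labels, the Gaussian with $\mu^*=\phi\sigma\sum_iy_ie_i$ and $\Sigma^*=\sigma^2I$ satisfies (1) with equality, and
$$F(\mu^*,\Sigma^*)=k\big((1+\phi^2)\sigma^2-1-\log\sigma^2\big)=k\log(1+\phi^2)\le B\ .$$
This forces $k$ mistakes. With independent uniform labels, any randomized learner makes $k/2$ mistakes in expectation, so some fixed labeling forces at least that many.

**Part 2.** We work in $\mathbb R^2$ with unit instances. After the first round, the consistent weight vectors form a half-plane. On each later round, present a normal to the bisector of the current sector. After $k$ rounds the sector has half-angle $\pi/2^k$. Its unit bisector $w$ then satisfies $w\cdot z_i\ge\sin(\pi/2^k)\ge\gamma$ for all $i$, where $\gamma=2^{1-k}$.

Let $\mu^*=\sqrt2\,\phi\sigma w$, and let $\Sigma^*$ have eigenvalue $\sigma^2$ along $w$ and $\sigma^2\gamma^2$ orthogonal to it. Then $z_i^\top\Sigma^*z_i\le\sigma^2\big((w\cdot z_i)^2+\gamma^2\big)\le2\sigma^2(w\cdot z_i)^2$, so (1) holds. Since $\|\mu^*\|^2+\operatorname{Tr}\Sigma^*\le2$,
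$$F(\mu^*,\Sigma^*)\le2\log(1+\phi^2)+(k-1)\log4\ .$$
Take the largest $k$ for which this is at most $B$. If there is no such $k\geq 1$, the claimed lower bound is negative and holds trivially.

**Part 3.** Let $d\ge4$ be even. Present $e_1,\dots,e_d$, and change the signs of the coordinates so that $z_i=e_i$. Then present a vector with half its entries equal to $1/\sqrt d$ and half equal to $-1/\sqrt d$. Whatever its label, the signed example $z$ has this same form. Define
$$a=1-\frac2{3d}\ ,\qquad\theta=\Big(3-\frac5d\Big)^{-1/2}\ ,\qquad D=I+\theta\operatorname{diag}(z)\succ0\ ,$$
$$\mu^*=\phi\sigma\sqrt a\,D\mathbf 1\ ,\qquad\Sigma^*=\sigma^2D\big(I-\tfrac23zz^\top\big)D\ .$$
Since $\Sigma^*_{ii}=\sigma^2aD_{ii}^2$, (1) holds with equality for every $e_i$. Using $z\cdot\mathbf 1=0$ and $Dz=z+(\theta/d)\mathbf 1$, we also get
$$\mu^*\cdot z=\phi\sigma\sqrt a\,\theta\ ,\qquad z^\top\Sigma^*z=\sigma^2\Big(\frac13+\frac{\theta^2}d\Big)=\sigma^2a\theta^2\ ,$$
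so (1) holds for $z$ as well.

Finally, $\|\mu^*\|^2+\operatorname{Tr}\Sigma^*=a(d+\theta^2)$ and $\det\Sigma^*=\sigma^{2d}(1-\theta^2/d)^d/3$. Hence
$$F(\mu^*,\Sigma^*)=d\log(1+\phi^2)+\log3+\Big[a\theta^2-\frac23-d\log\Big(1-\frac{\theta^2}d\Big)\Big]\ .$$
The bracket tends to $0$ as $d\to\infty$, because $a\to1$ and $\theta^2\to1/3$. If $\phi^2>2$, we can therefore fix $d$ so that $d+1$ mistakes are forced with $F<(d+1)\log(1+\phi^2)$. Repeating the construction in mutually orthogonal copies of $\mathbb R^d$ adds both the mistakes and the values of $F$, which proves the claim. ∎
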